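# The Transmission Cost of Robust Nash Equilibrium Seeking over Unobserved Semi-Markov Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many transmissions are needed to find the Nash equilibrium (NE) of a strongly monotone Lipschitz game when undirected links switch at random and can be observed only by transmitting on them. Three results are obtained. (1) An event-triggered algorithm, using a known spanning tree and acknowledgments, steers second-order players to the NE and rejects bounded Lipschitz disturbances and coupled uncertain dynamics in finite time. It needs no switching statistics. (2) On every jointly connected semi-Markov network whose sojourn times have a finite moment of order $1/2$, it almost surely reaches accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ transmissions. (3) Suppose that all links appear together, after i.i.d. gaps $\tau$ with nonincreasing probabilities. Then the optimal number of transmissions per successful slot is $(\mathbb E\sqrt\tau)^2$ up to absolute constants, whereas the time-triggered optimum is $\mathbb E\tau$. For span algorithms on these networks, in the worst case over games in $\ell^2$, logarithmic cost is therefore possible if and only if $\mathbb E\sqrt\tau<\infty$. With time triggering it is possible if and only if $\mathbb E\tau<\infty$. The optimal exponents for power-law gaps are also determined.

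## I. Introduction

In distributed NE seeking, players with private costs reach an equilibrium by exchanging messages with their neighbors. Consensus-based algorithms are available for fixed graphs [2], time-varying connected graphs [3] and, in aggregative games, jointly connected graphs [4]. Event-triggered mechanisms are widely used to reduce the number of messages [5], [6].

Chen, Qin and Dang [1] brought these themes together with a more realistic failure model. Their players have second-order dynamics, disturbances are removed by supertwisting-based integral sliding-mode control (ISMC), and the topology is semi-Markov, so that outages may be heavy-tailed. In their simulation, a sampled-data event trigger saves about 80% of the transmissions of a periodic scheme.

That work leaves three matters open. First, no theorem quantifies the saving or says how small the communication cost can be. Second, the topology is identified at every sampling instant, although testing a link normally costs a transmission. Third, uncertain dynamics are omitted under switching, because their compensation relies on an average tracking protocol that fails under sampling.

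Existing theory does not settle the cost question. Event and time triggering have been compared for integrators driven by noise [7], [8], rather than for equilibrium seeking over failing links. Optimal round complexities are known for strongly monotone variational inequalities over fixed and $B$-connected networks [9]. These count rounds, and they require a deterministic bound $B$ on the outages. Unbounded information delays are allowed in [10], which addresses stability and convergence. The difficulty with unobserved links is that frequent attempts are wasted during a long outage. Rare attempts miss the moment when the link returns, and every miss exposes the players to another outage.

Square-root rules for related trade-offs appear in inspection scheduling [11], in age-dependent Wi-Fi sensing [12] and in communication under jamming [13]. The trigger below borrows the idea of square-root backoff from this literature. To the author's knowledge, its self-tuning form, the half-moment threshold and the matching lower bound for all adaptive schemes are new.

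The main contributions are as follows.

- **An algorithm that needs no switching statistics.** It converges whenever each edge of a known spanning tree appears infinitely often, independently of the players' random choices. It also rejects coupled uncertain dynamics without average tracking (Theorem 3.1). On jointly connected semi-Markov networks, a finite half moment of the sojourn times gives logarithmic cost (Theorem 3.2). No mode has to be connected, and mean outages may be infinite.
- **A lower bound for every triggering mechanism.** On renewal networks with nonincreasing gap probabilities, every scheme spends at least a constant times $(\mathbb E\sqrt\tau)^2$ transmissions per successful slot, even if it knows the law of $\tau$. Every time-triggered scheme spends at least $\mathbb E\tau$ (Theorem 4.1).
- **The resulting complexity of NE seeking.** Consider these networks on a path of $N$ players, span algorithms, and games in $\ell^2$ with condition number $\kappa\ge2$. The optimal worst-case costs as $\varepsilon\to0$ are
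$$\Theta\big(N\kappa\,(\mathbb E\sqrt\tau)^2\ln\tfrac1\varepsilon\big)\quad\text{and}\quad\Theta\big(N\kappa\,\mathbb E\tau\,\ln\tfrac1\varepsilon\big)$$
with event triggering and time triggering, respectively, when these moments are finite. For tail index $\alpha\in(0,1)$, the optimal powers of $\ln(1/\varepsilon)$ are $\max\{1,(1-\alpha)/\alpha\}$ and $1/\alpha$ (Theorem 4.2).

Section II gives the preliminaries and the problem. Section III presents the algorithm, and Section IV the lower bounds. Section V evaluates examples, and Section VI concludes. Two longer proofs are in the appendices.

## II. Preliminaries

### A. Notations and Probabilistic Tools

Write $a\wedge b=\min\{a,b\}$ and $\operatorname{sig}^{1/2}(s)=\operatorname{sign}(s)|s|^{1/2}$, applied componentwise. "Almost surely" is abbreviated a.s. The following standard facts [19] are used.

- **(P1) Conditional Borel–Cantelli lemma.** Let adapted events $E_t$ have conditional probabilities $p_t$. On the event that infinitely many occur, $\sum_{t\le T}\mathbf 1_{E_t}/\sum_{t\le T}p_t\to1$ a.s.
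- **(P2) Kingman's theorem.** Let $R_m\in[0,m]$ be functions of an i.i.d. sequence with shift $\mathsf S$. If $R_{m+m'}\le R_m+R_{m'}\circ\mathsf S^m$, then $R_m/m\to\lim\mathbb ER_m/m$ a.s.
- **(P3) Marcinkiewicz–Zygmund law.** If $Z_m\ge0$ are i.i.d. and $\mathbb EZ_1^b<\infty$ for some $b\in(0,1)$, then $Z_1+\dots+Z_m=o(m^{1/b})$ a.s.
- **(P4) Renewal theorem.** An aperiodic integer renewal process with gap $\tau$ visits $t$ with probability tending to $1/\mathbb E\tau$, where $1/\infty=0$.

### B. Semi-Markov Switching Topologies

Communication takes place at the sampling instants $th$, $t=1,2,\dots$, called *slots*. The possible links form a connected undirected graph $\mathcal G$ on $N\ge2$ nodes. The links present in slot $t$ form a subgraph $\mathcal G(t)$. Fix a spanning tree $\mathcal T$ of $\mathcal G$.

A *jointly connected semi-Markov network* has finitely many modes and an irreducible embedded chain, with self-transitions allowed. Mode $r$ has a graph $\mathcal G_r$ and a sojourn time of $\vartheta_r\in\{1,2,\dots\}$ slots. The union of the $\mathcal G_r$ is $\mathcal G$. A new sojourn starts in slot 1.

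**Definition 2.1.** A division into *epochs* is a grouping of consecutive sojourns such that every edge of $\mathcal T$ is present at least once in each group, and the weights
$$Z_m=\sum_{\text{sojourns in epoch }m}\sqrt\vartheta$$
are i.i.d. Put $\Lambda=\mathbb EZ_1\ge1$.

Such a division exists for each initial mode. End an epoch just before the first return to that mode by which all edges of $\mathcal T$ have appeared. The number of sojourns in an epoch has a finite mean $H$, and Wald's identity gives
$$\Lambda\le H\max_r\mathbb E\sqrt{\vartheta_r}.\tag{1}$$

**Definition 2.2.** Let $\tau_1,\tau_2,\dots$ be i.i.d. positive integers and $S_l=\tau_1+\dots+\tau_l$. In the *renewal network* with gap $\tau$, $\mathcal G(t)=\mathcal G$ in the *up slots* $S_1,S_2,\dots$, and $\mathcal G(t)$ has no edges otherwise. Put $\nu=\mathbb E\sqrt\tau$.

This is a semi-Markov network with an up mode of duration one and an outage mode. Its gaps are epochs of weight $1+\sqrt{\tau-1}\le\sqrt{2\tau}$, so
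$$\Lambda^2\le2\nu^2.\tag{2}$$

### C. Supertwisting-Based ISMC Scheme

The supertwisting algorithm is due to Levant [14]. Solutions are understood in the sense of Filippov.

**Lemma 2.1** ([15]). Consider
$$\dot\sigma_1=-\gamma_1\operatorname{sig}^{1/2}(\sigma_1)+\sigma_2,\qquad\dot\sigma_2=-\gamma_2\operatorname{sign}(\sigma_1)+\delta(t),\qquad|\delta(t)|\le\Delta.$$
If $\gamma_2>\Delta$ and $\gamma_1>\sqrt{\gamma_2+\Delta}$, then every solution reaches the origin in finite time and stays there.

### D. Problem Description

Player $i$ has action $x_i\in\mathbb R^n$ and private cost $f_i(\mathbf x)$. As in [1], it moves according to
$$\dot x_i=v_i,\qquad\dot v_i=u_i+\omega_i(t)+\varrho_i(\mathbf x),\tag{3}$$
where $\omega_i$ is a disturbance and $\varrho_i$ is unknown. Let $F=\operatorname{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$.

**Assumption 2.1.** $F$ is $\mu$-strongly monotone and $L$-Lipschitz, with $L$ known and $\kappa=L/\mu\ge2$.

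The unique NE $x^*$ then satisfies $F(x^*)=0$.

**Assumption 2.2.** Each $\omega_i$ is Lipschitz and $\varrho$ is continuously differentiable. For known positive constants, $\|\omega_i+\varrho_i\|_\infty\le\bar d$, $\|\dot\omega_i\|_\infty\le\bar w$ and $\|\nabla\varrho\|\le\tilde g$.

A *transmission* is one packet sent along one edge of $\mathcal G$. If the edge is present, the packet is delivered and acknowledged within the slot. Otherwise it is lost. The players have no other information about $\mathcal G(t)$. Acknowledgments are not counted; counting them would at most double the cost.

**Definition 2.3.** A *scheme* selects the transmissions of each slot from the outcomes of earlier transmissions and from a seed independent of the network. The seed includes the game, the disturbances and all random choices. A scheme is *time-triggered* if the set of slots in which it transmits depends on the seed alone. Its senders and packet contents may still be adaptive.

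A slot is *successful* if a packet is delivered in it. Let $M_j$ be the number of transmissions up to and including the $j$-th successful slot, with $M_j=\infty$ if there is no such slot.

Each player computes a reference $z_i$ for its action, initially zero. Let $\mathcal M(\varepsilon)$ be the number of transmissions until $\|z-x^*\|\le\varepsilon\|x^*\|$ first holds. The goal is to obtain $\mathbf x\to x^*$ and $v\to0$ with $\mathcal M(\varepsilon)$ as small as possible.

## III. Event-Triggered Robust NE Seeking

One packet, the *token*, repeats a closed walk that crosses each edge of $\mathcal T$ twice. One such *tour* takes $2(N-1)$ deliveries. Let $t_j$ be the slot of the $j$-th delivery, with $t_0=0$. Call $(t_{j-1},t_j]$ the $j$-th *wait*, and define
$$G_j=t_j-t_{j-1},\qquad Q_j=\sum_{l\le j}\sqrt{G_l}.$$

**TABLE I. Algorithm 1**

| Step | Operation |
|---|---|
| Initialization | The token carries $y=0$, $j=1$ and $Q_0=0$. Each player sets $z_i=0$ and $\phi_i=0$. |
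| 1. Triggering | In each slot, the holder sends the token along the next edge of the tour with probability (4). |
| 2. Delivery | The receiver updates $Q$ and $j$, and writes its block of the gradient currently required by (5). |
| 3. Iteration | Tours alternately collect $F(y)$ and $F(w)$. Every holder sets $z_i$ to its block of the current $y$. |
| 4. Motion | Each player applies (6) continuously. |

The algorithm has three parts.

- **Sampled-data event trigger.** In slot $t_{j-1}+a$ of the $j$-th wait, the holder draws an independent uniform variable on $[0,1]$. It transmits if this variable is at most
$$p=\min\left\{1,\ \frac{Q_{j-1}+\sqrt a}{j\sqrt a}\right\}.\tag{4}$$
- **NE seeking** by the extragradient method [16]:
$$w=y-\frac{F(y)}{2L},\qquad y^+=y-\frac{F(w)}{2L}.\tag{5}$$
- **Tracking and compensation:**
$$\begin{aligned}u_i&=u_i^0+u_i^r,&u_i^0&=z_i-x_i-2v_i,\\u_i^r&=-\gamma_1\operatorname{sig}^{1/2}(s_i)+\phi_i,&\dot\phi_i&=-\gamma_2\operatorname{sign}(s_i),\end{aligned}\tag{6}$$
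where $s_i=v_i-v_i(0)-\int_0^tu_i^0$ is the sliding variable used in [1]. The gains satisfy
$$\gamma_2>\Delta:=\bar w+2\tilde g\sqrt{Nn},\qquad\gamma_1>\max\{6\bar d,\sqrt{6\gamma_2}\}.\tag{7}$$

Since $Q_{j-1}\ge j-1$, the trigger satisfies
$$p\ge\max\{1/j,\ 1/\sqrt a\}.\tag{8}$$
It is nonincreasing within each wait. Zeno behavior is excluded by sampling.

**Remark 3.1.** The following heuristic explains (4). With probability $\lambda/\sqrt a$, an outage of length $\tau$ costs about $2\lambda\sqrt\tau$ transmissions. It also causes about $\sqrt\tau/\lambda$ later opportunities to be missed, each followed by a new gap. This cascade dies out when $\lambda$ exceeds a multiple of $\nu$, and the cost is then of order $\nu^2$. The factor $(Q_{j-1}+\sqrt a)/j$ learns a suitable $\lambda$ from the observed waits.

The first lemma is the classical extragradient estimate.

**Lemma 3.1.** Under Assumption 2.1, $\|z-x^*\|\le\sqrt2\|x^*\|$ at all times. From delivery $4(N-1)(k+1)$ onward,
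$$\|z-x^*\|\le\sqrt2\,e^{-k/(4\kappa)}\|x^*\|.$$
This also holds for actions in a Hilbert space.

*Proof.* Expanding the squares in (5) gives
$$\|y^+-x^*\|^2=\|y-x^*\|^2-\tfrac1L\langle F(w),w-x^*\rangle-\|w-y\|^2+\|y^+-w\|^2.$$
Since $\|y^+-w\|\le\frac12\|w-y\|$, the squared error decreases by at least
$$\tfrac1\kappa\|w-x^*\|^2+\tfrac34\|w-y\|^2\ge\frac{\|y-x^*\|^2}{\kappa+4/3}\ge\frac{\|y-x^*\|^2}{2\kappa}.$$
One iteration takes $4(N-1)$ deliveries. The blocks of $z$ always come from the current iterate or the preceding one. ∎

**Lemma 3.2.** Suppose that Assumption 2.2 and (7) hold, and that $z(t)$ is bounded and converges to $z_\infty$. Then $u_i^r+\omega_i+\varrho_i(\mathbf x)=0$ after a finite time, $\mathbf x\to z_\infty$ and $v\to0$.

*Proof.* Consider one scalar component, and write $d$ for the corresponding component of $\omega+\varrho(\mathbf x)$. Then
$$\dot s=-\gamma_1\operatorname{sig}^{1/2}(s)+\phi+d,\qquad s(0)=\phi(0)=0.$$
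As long as $|\phi|\le2\bar d$, we have $|s|\le(3\bar d/\gamma_1)^2$.

Suppose that $|\phi|$ first reaches $2\bar d$ at time $T_1$. By symmetry, take $\phi(T_1)=-2\bar d$. Let $T_0$ be the last earlier time with $\phi=-\bar d$. On $(T_0,T_1]$ we have $\phi+d<0$. Thus $\frac{d}{dt}\sqrt s\le-\gamma_1/2$ where $s>0$, and $\dot s<0$ where $s=0$. After a time of at most $6\bar d/\gamma_1^2$, therefore, $s$ stays negative and $\phi$ increases. Hence
$$\phi(T_1)\ge-\bar d-6\gamma_2\bar d/\gamma_1^2>-2\bar d,$$
a contradiction. It follows that $|s|\le1/4$ at all times.

Next, $\ddot x+2\dot x+x=z+\dot s$. Let $g(t)=(1-t)e^{-t}$. Up to a decaying transient,
$$v=g*z+s+\dot g*s.$$
Since $\int_0^\infty g=0$ and $\int_0^\infty|\dot g|\le3$, each component satisfies $\limsup|v|\le1$. Eventually the full velocity vector has norm at most $2\sqrt{Nn}$, and then $|\dot d|\le\Delta$.

Lemma 2.1 now applies to $(s,\phi+d)$, so both variables vanish after a finite time. From then on $\ddot x+2\dot x+x=z$, which gives the limits. ∎

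**Theorem 3.1.** Suppose that Assumptions 2.1–2.2 and (7) hold. Let $\mathcal G(t)$ be any sequence, independent of the players' random choices, in which every edge of $\mathcal T$ appears infinitely often. Then Algorithm 1 a.s. rejects the disturbances and uncertain dynamics in finite time. Moreover, $(\mathbf x,v)\to(x^*,0)$ a.s. and in mean square, from every deterministic initial state.

*Proof.* By (8), each appearance of the required edge ends the $j$-th wait with probability at least $1/j$. All waits are therefore finite a.s., and Lemmas 3.1 and 3.2 apply. The bounds on $z$ and $s$ are deterministic, so the stable equation $\ddot x+2\dot x+x=z+\dot s$ gives a deterministic bound on $(\mathbf x,v)$. Dominated convergence completes the proof. ∎

**Theorem 3.2.** Under Assumption 2.1, run Algorithm 1 on a jointly connected semi-Markov network.

(a) If $\mathbb E\sqrt{\vartheta_r}<\infty$ for every mode, then a.s.
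$$\limsup_{j\to\infty}\frac{M_j}j\le50\Lambda^2,\qquad\limsup_{\varepsilon\to0}\frac{\mathcal M(\varepsilon)}{\ln(1/\varepsilon)}\le800N\kappa\Lambda^2.$$
The first $j$ deliveries take $O(j)$ epochs.

(b) If $\Pr(\vartheta_r>t)\le t^{-\alpha+o(1)}$ for every mode, where $0<\alpha\le1/2$, then a.s.
$$M_j\le j^{(1-\alpha)/\alpha+o(1)},\qquad\mathcal M(\varepsilon)\le\big(\ln\tfrac1\varepsilon\big)^{(1-\alpha)/\alpha+o(1)}.$$

*Proof.* See Appendix A. ∎

**Remark 3.2.** The theorem extends to continuous-time switching read at the sampling instants, as in [1], provided $\Pr(\vartheta_r>h)>0$ for every mode. Use the weights $\sum\sqrt{\lceil\vartheta/h\rceil}$, and require each tree edge to be present during a sojourn longer than $h$ in every epoch. Appendix A is unchanged, since it uses only upper bounds on the number of slots in each sojourn.

## IV. Lower Bounds on the Number of Transmissions

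This section concerns renewal networks with the following property.

**Assumption 4.1.** The function $\psi(t)=\Pr(\tau=t)$ is nonincreasing on $\{1,2,\dots\}$.

Some assumption is necessary. If $\tau$ is a known constant, one transmission per successful slot suffices, however large that constant is.

We use Khinchine's representation of a monotone law as a mixture of uniform laws. Draw i.i.d. variables $Y_l$ with
$$\Pr(Y=y)=y\big(\psi(y)-\psi(y+1)\big),$$
and, given $Y_l$, draw $\tau_l$ uniformly from $\{1,\dots,Y_l\}$. Put $q(y)=\Pr(Y\ge y)\ge\Pr(\tau\ge y)$.

The first lemma says that after a step with large $Y$, no particular slot is likely to be up.

**Lemma 4.1.** Under Assumption 4.1, let $y$ be a positive integer with $q(y)>0$, and let $I=\min\{l:Y_l\ge y\}$. Conditionally on $I$ and all steps before $I$, each slot belongs to $\{S_l:l\ge I\}$ with probability at most $6/(y\,q(y))$.

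*Proof.* Call step $l$ *wide* if $Y_l\ge y$. The lengths of the wide steps are i.i.d. with a nonincreasing probability function $g\le1/y$.

A given run of $r$ wide steps has total length below $y$ with probability at most $\binom{y-1}{r}y^{-r}$. Summing over $r\ge0$ shows that the expected number of wide steps starting in any $y$ consecutive slots is at most $e$. Divide the slots before a given slot into blocks of length $y$. The probability that a wide step ends in the given slot is then at most
$$e\sum_{b\ge0}g(by+1)\le\frac{2e}y\le\frac6y.$$
Here each term with $b\ge1$ is bounded by the average of $g$ over the preceding block.

Every $S_l$ with $l\ge I$ is the endpoint of a wide step followed by $r\ge0$ steps that are not wide. These later steps are independent of that endpoint. Summing over $r$ and their lengths multiplies the bound by $\sum_r(1-q(y))^r=1/q(y)$. ∎

For an infinite set $A$ of positive integers, define
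$$J=\min\{l:S_l\in A\},\qquad C=|A\cap[1,S_J]|,$$
with $C=\infty$ if $J=\infty$. Thus $C$ counts the attempts of the schedule $A$ until its first success. Let $\pi_k=\Pr(4^k\le Y<4^{k+1})$ for $k\ge0$. The next lemma is the central estimate.

**Lemma 4.2.** Under Assumption 4.1, for every $A$ and every integer $k_0\ge0$,
$$\mathbb E\big[C\wedge4^{k_0+1}\big]\ge\Big(\frac1{96}\sum_{k\le k_0}\pi_k2^k\Big)^2.$$

*Proof.* See Appendix B. ∎

**Theorem 4.1.** Consider a renewal network satisfying Assumption 4.1, and let $c_0=192^{-2}$. The following statements hold a.s., with infinite moments allowed.

(a) Every scheme satisfies $\liminf_jM_j/j\ge c_0\nu^2$.

(b) Every time-triggered scheme satisfies $\liminf_jM_j/j\ge\mathbb E\tau$.

(c) Suppose that $\Pr(\tau>t)=t^{-\alpha+o(1)}$ with $0<\alpha<1$. Then every scheme satisfies $M_j\ge j^{\max\{1,(1-\alpha)/\alpha\}-o(1)}$, and every time-triggered scheme satisfies $M_j\ge j^{1/\alpha-o(1)}$.

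*Proof.* (a) A successful slot is an up slot, so the gaps after it are independent of the past. Condition on the seed and the history up to the $(j-1)$-th successful slot. This determines the set $A$ of subsequent offsets at which the scheme transmits as long as nothing is delivered.

Let $C^{(j)}$ count these attempts until the next success. If that success never occurs, set this count and all later ones to $\infty$. A finite $A$ can be extended beyond its last point without increasing the count. Thus Lemma 4.2 bounds the conditional mean of $C^{(j)}\wedge4^{k_0+1}$ in every case.

Since $M_j\ge\sum_{l\le j}C^{(l)}$, the strong law for bounded martingale differences gives
$$\liminf_j\frac{M_j}j\ge\Big(\frac1{96}\sum_{k\le k_0}\pi_k2^k\Big)^2.$$
Let $k_0\to\infty$ and use $\nu\le\mathbb E\sqrt Y\le2\sum_k\pi_k2^k$.

(b) Condition on the seed. We may assume that there are infinitely many transmission slots. Let $V(b)$ be the number of up slots among the first $b$ of them, so that $j\le V(M_j)$ whenever $M_j<\infty$.

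Fix $\delta>1/\mathbb E\tau$. By (P4), there is an $r$ such that every slot $t\ge r$ is up with probability at most $\delta$. Discard the first $r$ transmission slots, and split the others into $r$ classes according to their index modulo $r$. By the renewal property, any $k$ slots of one class are all up with probability at most $\delta^k$.

Expanding a product now shows that the number $V'$ of up slots among the first $b$ slots of a class satisfies
$$\mathbb E(1+x)^{V'}\le(1+x\delta)^b,\qquad x>0.$$
For $\delta'>\delta$ and small $x$, Markov's inequality makes $\Pr(V'\ge\delta'b)$ exponentially small. Hence $\limsup V(b)/b\le\delta$ a.s., which proves (b).

(c) In each wait, the first step has $Y\ge y$ with probability $q(y)$. Lemma 4.1 and a union bound give
$$\Pr\big(C^{(l)}>y\,q(y)/12\mid\text{past}\big)\ge q(y)/2.$$
Take $y=\lceil j^{(1-\delta)/\alpha}\rceil$ with $0<\delta<1$. Then $q(y)\ge j^{-1+\delta-o(1)}$, so the probabilities
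$$\Pr\big(M_j\le y\,q(y)/12\big)\le(1-q(y)/2)^j$$
are summable. Thus $M_j\ge j^{(1-\delta)(1-\alpha)/\alpha-o(1)}$. Let $\delta\to0$ and recall that $M_j\ge j$.

For a time-triggered scheme, Lemma 4.1 with $y=b$ yields
$$\mathbb EV(b)\le\mathbb EI+6/q(b)=7/q(b)\le b^{\alpha+o(1)}.$$
Markov's inequality and the Borel–Cantelli lemma along $b=2^k$ give $V(b)\le b^{\alpha+o(1)}$ a.s. This proves the last claim. ∎

Theorem 4.1 places no restriction on computation or packet contents. To bound $\mathcal M(\varepsilon)$, one must also limit the progress made by one delivery. We use a version of the usual span model [9], with actions in $\ell^2$.

**Definition 4.1.** In a *span algorithm*, player $i$ holds a subspace of the joint action space, initially $\{0\}$. Any number of times, it may add a player block of a vector that it holds, or add $\nabla_if_i$ evaluated at such a vector and placed in block $i$. A delivery lets each endpoint add the subspace that the other held at the start of the slot. The reference $z_i$ is block $i$ of a vector held by player $i$.

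The computation of the references in Algorithm 1 belongs to this class. The next lemma adapts the standard chain construction [9], [17].

**Lemma 4.3.** Let $\mathcal G$ have diameter $D$, and let $\kappa\ge2$. There is a quadratic game in $\ell^2$ satisfying Assumption 2.1 on which every span algorithm needs at least $D\big(\frac\kappa2\ln\frac1\varepsilon-1\big)$ successful slots to reach accuracy $\varepsilon\in(0,1)$.

*Proof.* Choose two players at distance $D$. One owns the odd coordinates of $(w_1,w_2,\dots)$, and the other owns the even coordinates. Every other player has cost $\frac\mu2\|x_i\|^2$. Set
$$F_l(w)=\mu w_l+b(w_{l+1}-w_{l-1}),\qquad w_0:=1,\qquad2b=\mu\sqrt{\kappa^2-1}.$$
Adjacent coordinates have different owners, so this is the pseudo-gradient of a quadratic game. Its linear part is $\mu I$ plus a skew operator of norm at most $2b$. Hence Assumption 2.1 holds.

The NE is $w_l^*=\theta^l$, where $\theta\in(0,1)$ solves $\theta^{-1}-\theta=\mu/b$. In particular, $\ln(1/\theta)\le\mu/(2b)\le2/\kappa$.

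The first vector with a nonzero coordinate beyond $l$ must be created by the owner of coordinate $l+1$, from a vector with nonzero coordinate $l$. Until then, only the other owner can create coordinate $l$. Moving it between them takes at least $D$ successful slots. After $j$ successful slots, all coordinates beyond $1+\lfloor j/D\rfloor$ therefore vanish, and $\|z-x^*\|\ge\theta^{1+j/D}\|x^*\|$. ∎

The bounds combine into the main result.

**Theorem 4.2.** Consider a renewal network satisfying Assumption 4.1, on a graph with $N$ nodes and diameter $D$. Below, each lower bound holds a.s. for every span algorithm of the stated type on the game of Lemma 4.3. Each upper bound holds a.s. for the named algorithm on every game satisfying Assumption 2.1. Limits are taken as $\varepsilon\to0$.

(a) With arbitrary triggering,
$$\liminf\frac{\mathcal M(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{c_0}2D\kappa\,(\mathbb E\sqrt\tau)^2,$$
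and Algorithm 1 achieves
$$\limsup\frac{\mathcal M(\varepsilon)}{\ln(1/\varepsilon)}\le1600N\kappa\,(\mathbb E\sqrt\tau)^2.$$

(b) With time triggering, the corresponding bounds are $\frac12D\kappa\,\mathbb E\tau$ and $16N\kappa\,\mathbb E\tau$. The upper bound is achieved by Algorithm 1 with $p\equiv1$.

(c) Suppose that $\Pr(\tau>t)=t^{-\alpha+o(1)}$ with $0<\alpha<1$. The lower and upper bounds on $\mathcal M(\varepsilon)$ are then both
$$\big(\ln\tfrac1\varepsilon\big)^{\max\{1,(1-\alpha)/\alpha\}+o(1)}$$
with arbitrary triggering, and both $(\ln\frac1\varepsilon)^{1/\alpha+o(1)}$ with time triggering. The same two algorithms attain them.

In particular, within this class, worst-case cost $O(\ln(1/\varepsilon))$ is achievable if and only if $\mathbb E\sqrt\tau<\infty$. It is achievable by time triggering if and only if $\mathbb E\tau<\infty$.

*Proof.* The lower bounds follow from Theorem 4.1 and Lemma 4.3. The upper bounds for Algorithm 1 follow from Theorem 3.2 and (2); note that $\nu<\infty$ when $\alpha>1/2$. With $p\equiv1$ we have $M_j=S_j$, so the remaining bounds follow from Lemma 3.1, the strong law and (P3). ∎

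**Remark 4.1.** Parts (a) and (b) are tight up to absolute constants on paths and rings, and up to $O(N/D)$ on other graphs. The constants have not been optimized. The lower bounds show that the half-moment hypothesis of Theorem 3.2(a) cannot be weakened for the class of semi-Markov networks. They do not assert that it is necessary for each individual network with many modes.

## V. Examples

Table II lists the optimal number of transmissions per successful slot, up to absolute constants, for four families satisfying Assumption 4.1. The entries are obtained by evaluating $\mathbb E\tau$ and $\nu^2$.

**TABLE II. Optimal cost per successful slot**

| Renewal network | Time-triggered | Event-triggered |
|---|---|---|
| Independent slots, each up with probability $1/b$ | $b$ | $b$ |
| Markov, mean up time $u\ge2$, mean outage $b\ge1$ | $1+b/u$ | $1+b/u^2$ |
| Weibull gap rounded up, scale $\sigma\ge1$, shape $k\le1$ | $\sigma\,\Gamma(1+\frac1k)$ | $\sigma\,\Gamma(1+\frac1{2k})^2$ |
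| $\Pr(\tau\ge t)=t^{-\alpha}$, $\frac12<\alpha\le1$ | $\infty$ | $(2\alpha-1)^{-2}$ |

With independent losses, event triggering does not change the order of the cost. For the Weibull family considered in [1], the ratio of the two costs is of order $\sqrt k\,2^{1/k}$, by Stirling's formula. It is unbounded as the tail becomes heavier.

For power laws with $1/2<\alpha\le1$, event triggering keeps the error exponentially small in the number of transmissions, although the mean outage is infinite. For $\alpha<1/2$, no span algorithm can do so in the worst case. At $\alpha=1/3$, for example, the optimal powers of $\ln(1/\varepsilon)$ are $2$ with event triggering and $3$ with time triggering. Tail indices below one have been reported, over a range of time scales, for contacts between mobile devices [18].

## VI. Conclusion

A self-tuning event trigger and a local compensator achieve robust NE seeking without observing the topology or knowing its law. On jointly connected semi-Markov networks, a finite half moment of the sojourn times suffices for a logarithmic number of transmissions. On renewal networks with nonincreasing gap probabilities, the trigger's cost per successful slot is optimal up to an absolute constant. There, the benefit of event triggering is to replace $\mathbb E\tau$ by $(\mathbb E\sqrt\tau)^2$. The factor $N/D$ and the case of links without acknowledgments remain open.

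## Appendix A. Proof of Theorem 3.2

All waits are finite a.s. by (8). Let $m_j$ be the epoch containing $t_j$, with $m_0=1$. By Lemma 3.1, accuracy $\varepsilon$ takes at most $(16N\kappa+o(1))\ln(1/\varepsilon)$ deliveries. It therefore suffices to prove the claims on $M_j$ and $m_j$.

**Step 1: two basic bounds.** Since $\sum_{a\le G}a^{-1/2}\le2\sqrt G$, the probabilities (4) in wait $l$ sum to at most
$$\frac{2Q_{l-1}\sqrt{G_l}+G_l}l=\frac{Q_l^2-Q_{l-1}^2}l.$$
By (P1) and summation by parts, a.s.
$$M_j\le(1+o(1))\Big(\frac{Q_j^2}j+\sum_{l<j}\frac{Q_l^2}{l(l+1)}\Big).\tag{9}$$

We have $p=1$ when $a=1$. Hence, in a wait longer than one slot, the required edge is absent in the first slot and present in the last. Such a wait is not contained in one sojourn, so each sojourn meets at most two such waits. Subadditivity of the square root gives, for $j'\le j$,
$$Q_j-Q_{j'}\le(j-j')+2\sum_{m=m_{j'}}^{m_j}Z_m.\tag{10}$$

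**Step 2: a comparison process.** Consider the edge required at the start of epoch $m$. Call the first slot of that epoch in which this edge is present its *test slot*. The token is still waiting for this edge at the test slot. Let $U_m$ be the uniform variable drawn there.

Given the network, the test slot is determined by variables drawn in earlier epochs. The $U_m$ are therefore i.i.d. uniform and independent of the network. Add an independent copy $(Z_0,U_0)$.

For $\lambda\ge1$, define the *$\lambda$-marked* indices recursively. Index $0$ is marked. If $\rho(m)$ is the last marked index before $m$, put
$$X_m=\sum_{l=\rho(m)}^mZ_l^2,$$
and mark $m$ when $U_m\le\lambda/\sqrt{X_m}$. Let $\xi_m$ be the indicator of a mark, and let $R_m=\xi_1+\dots+\xi_m$.

Epoch $l$ has at most $Z_l^2$ slots. This gives the following property.

> **(C)** Let $m$ be $\lambda$-marked, and suppose that $p\ge1\wedge(\lambda/\sqrt a)$ at its test slot. If $\rho(m)=0$, or one of the epochs $\rho(m),\dots,m-1$ contains a delivery, then epoch $m$ contains a delivery.

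Indeed, in either case $a\le X_m$ at the test slot, and so $U_m\le p$.

**Step 3: density of the marks.** Under the hypothesis of (a), $\Lambda<\infty$ by (1). Restart the recursion at an index $m$ by declaring it marked. By induction, this can only decrease the later $X$'s and add marks. Hence $R_m$ is subadditive, and (P2) gives $R_m/m\to r_\lambda:=\lim\mathbb ER_m/m$ a.s.

Since $U_l$ is independent of $X_l$, we have $\mathbb E[\xi_l\max\{1,\sqrt{X_l}/\lambda\}]=1$. Thus
$$m\le\mathbb ER_m+\frac1\lambda\,\mathbb E\sum_{l=1}^m\xi_l\sqrt{X_l}.\tag{11}$$
Each of $Z_0,\dots,Z_m$ occurs in at most two of the sums $X_l$ with $l$ marked. The last sum in (11) is therefore at most $2\sum_{l=0}^mZ_l$. It follows that $r_\lambda\ge1-2\Lambda/\lambda$, and in particular
$$r_{4\Lambda}\ge1/2.\tag{12}$$

The marked sums contain at most $2m$ terms in total. Splitting the weights at a level $K$ and applying the Cauchy–Schwarz inequality gives
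$$\sum_{l=1}^m\xi_l\sqrt{X_l}\le K\sqrt{2mR_m}+2\sum_{l=0}^mZ_l\mathbf 1_{\{Z_l>K\}}.$$
For $\lambda=1$, (11) now implies
$$1\le r_1+K\sqrt{2r_1}+2\,\mathbb E[Z_1\mathbf 1_{\{Z_1>K\}}].$$
Taking $K$ large shows that $r_1>0$.

**Step 4: proof of (a).** We use repeatedly that $b_m/m\to b$ implies $\max_{l\le m}|b_l-bl|=o(m)$.

By (8), (C) and induction, every $1$-marked epoch contains a delivery. Since $r_1>0$, we obtain $m_j=O(j)$ and $m_j-m_{j-1}=o(j)$. The strong law for the weights then gives
$$\sqrt{G_j}\le\sum_{m=m_{j-1}}^{m_j}Z_m=o(j).\tag{13}$$

Fix a large $j$. Let $j'$ be the last index in $\{0,\dots,j\}$ with $Q_{j'}\le5\Lambda(j'+1)$. If $j'=j$, then $Q_j\le5\Lambda(j+1)$. Otherwise put $j''=j'+1$. By (13),
$$Q_{j''}\le5\Lambda j''+o(j).$$

Every wait $l\in(j'',j]$ has $Q_{l-1}>5\Lambda l$, so $p\ge1\wedge(4\Lambda/\sqrt a)$ throughout it. Epoch $m_{j''}$ contains a delivery. By (C) and induction, so does every $4\Lambda$-marked epoch strictly between $m_{j''}$ and $m_j$. From (12),
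$$m_j-m_{j''}\le2(j-j'')+o(j).$$
Substituting in (10) gives
$$Q_j-Q_{j''}\le(1+4\Lambda)(j-j'')+o(j)\le5\Lambda(j-j'')+o(j).$$
In both cases $Q_j\le5\Lambda j+o(j)$. Then (9) yields $\limsup M_j/j\le50\Lambda^2$.

**Step 5: proof of (b).** Let $O_l$ be the number of slots in wait $l$ in which the required edge is present. Given the network and the history up to $t_{l-1}$, the probabilities at the successive opportunities are deterministic. The chance that the probabilities of the missed opportunities sum to more than $2\ln(l+1)$ is at most $(l+1)^{-2}$.

The smallest probability in the wait is the last one, $1\wedge\big(Q_l/(l\sqrt{G_l})\big)$. By the Borel–Cantelli lemma, for all large $l$,
$$O_l\le1+2\ln(l+1)\Big(1+\frac{l\sqrt{G_l}}{Q_l}\Big).$$
Every epoch contains a test slot, and $\sum_{l\le j}\sqrt{G_l}/Q_l\le1+\ln Q_j$. Therefore
$$m_j\le1+\sum_{l\le j}O_l=O\big(j\ln j\,(1+\ln Q_j)\big).\tag{14}$$

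Let $0<\beta<\alpha$. Since $2\beta<1$, subadditivity and Wald's identity give $\mathbb EZ_1^{2\beta}\le H\max_r\mathbb E\vartheta_r^\beta<\infty$. By (10) and (P3), $Q_j\le j+O(m_j^{1/(2\beta)})$. With (14), this gives
$$Q_j^{2\beta}=O\big(j\ln j\,(1+\ln Q_j)\big).$$
Hence $Q_j\le j^{1/(2\beta)+o(1)}$. Letting $\beta\uparrow\alpha$ and using (9) proves (b). ∎

## Appendix B. Proof of Lemma 4.2

Write $B=\mathbb E[C\wedge4^{k_0+1}]$ and $q_k=q(4^k)$. Step $l$ has *level* $k$ if $4^k\le Y_l<4^{k+1}$. Let $I_k$ be the first index of level at least $k$, and put
$$W_k=\mathbb E[J\wedge I_k].$$
Then $1=W_0\le W_1\le\cdots$, and $W_k<\infty$ when $q_k>0$. We use $1/\infty=0$. Only the levels $k\le k_0$ with $\pi_k>0$ need to be considered.

The event $\{l\le J\wedge I_k\}$ is determined by the steps before $l$. Summing over $l$ gives
$$\Pr(I_k\le J)=q_kW_k,\qquad\Pr(H_k)=\pi_kW_k,\tag{15}$$
where $H_k=\{I_k\le J,\ I_k<I_{k+1}\}$.

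**Step 1: the cost of one level.** Condition on $I_k$ and the earlier steps, which determine whether $I_k\le J$. On that event, Lemma 4.1 shows that each finite value of $C$ has conditional probability at most $\delta=6/(4^kq_k)$. The conditional probability of $C>x$ is thus at least $1-\delta x$.

Since $1/\delta\le4^{k_0+1}$, the truncated count has conditional mean at least $1/(2\delta)$. By (15), $B\ge q_k^24^kW_k/12$, that is,
$$q_k2^k\le\sqrt{12B/W_k}.\tag{16}$$

**Step 2: separating the levels.** Define
$$J_k=(J\wedge I_{k+1})-(J\wedge I_k),\qquad C_k=\mathbf 1_{H_k}\big|A\cap(S_{I_k-1},\,S_{J\wedge(I_{k+1}-1)}]\big|,$$
with $S_0=0$. Both variables vanish outside $H_k$. Put
$$\eta_k=\mathbb E[J_k\mid H_k],\qquad\chi_k=\mathbb E[C_k\wedge4^k\mid H_k],\qquad c_k=\pi_kW_k\chi_k.$$
The intervals defining the $C_k$ are disjoint and lie in $[1,S_J]$. Also, $\sum_{k\le k_0}4^k\le4^{k_0+1}$. Together with (15), this gives
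$$\sum_{k\le k_0}c_k\le B,\qquad W_{k+1}=W_k(1+\pi_k\eta_k).\tag{17}$$

**Step 3: levels with $\eta_k>1/(8q_k)$.** Here $W_{k+1}\ge W_k(1+x)$, where $x=\pi_k/(8q_k)\le1/8$. On this range, $1-(1+x)^{-1/2}\ge x/3$. Using (16),
$$\pi_k2^k\le\frac{\pi_k}{q_k}\sqrt{\frac{12B}{W_k}}\le24\sqrt{12B}\,\big(W_k^{-1/2}-W_{k+1}^{-1/2}\big).$$
The differences are nonnegative and sum to at most one. These levels therefore contribute at most $84\sqrt B$ to $\sum\pi_k2^k$.

**Step 4: levels with $\eta_k\le1/(8q_k)$.** We claim that
$$4^k\le13\chi_k(8\eta_k+1).\tag{18}$$
This is immediate if $8\chi_k\ge4^k$, so assume the contrary.

The argument for (15), applied to the steps after $I_k$, gives
$$\Pr(I_{k+1}\le J\mid H_k)=q_{k+1}\eta_k\le1/8.$$
By Markov's inequality, each of the events $J_k>8\eta_k$ and $C_k\wedge4^k>8\chi_k$ has conditional probability at most $1/8$. Thus, with conditional probability at least $5/8$, both of the following hold:

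- $0\le J-I_k\le8\eta_k$;
- $S_J$ is among the first $\lfloor8\chi_k\rfloor$ points of $A$ after $S_{I_k-1}$.

Now condition on all the $Y_l$ and on all step lengths except $\tau_{I_k}$. These data determine $H_k$, and $\tau_{I_k}$ remains uniform on at least $4^k$ values. Each choice of $J-I_k$ and of a point of $A$ determines $\tau_{I_k}$. So at most $8\chi_k(8\eta_k+1)$ of its values are compatible with the two properties. Hence
$$\frac58\le\frac{8\chi_k(8\eta_k+1)}{4^k},$$
which proves (18).

For these levels, (17) gives $W_{k+1}\le\frac98W_k$. Multiplying (18) by $\pi_k^2$ and using (17) and $W_k\ge1$, we obtain
$$\pi_k^24^k\le13\frac{c_k}{W_k}\Big(8\,\frac{W_{k+1}-W_k}{W_k}+\pi_k\Big)\le13c_k\Big(\frac9{W_k}-\frac9{W_{k+1}}+\pi_k\Big).$$
The last brackets sum to at most $10$. By (17) and the Cauchy–Schwarz inequality, these levels contribute at most $\sqrt{130B}\le12\sqrt B$.

Adding Steps 3 and 4 gives $\sum_{k\le k_0}\pi_k2^k\le96\sqrt B$. ∎
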